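# THE PRICE OF USING ONLY SIGNS IN TESTS OF LINEARITY FOR MEDIAN REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many tests of a linear median regression keep the signs of the residuals and discard their magnitudes. We determine when this slows the rate of testing. There are $d$ uniformly distributed covariates, the conditional median has Hölder smoothness $s>\max(1,d/2)$, and the error density is bounded but may vary arbitrarily with the covariates. Distance from linearity is measured by mean absolute conditional coverage error. Up to logarithmic factors, the optimal rate is $n^{-2s/(4s+d)}$. We show that sign tests, based on least absolute deviations residuals or on test inversion, can attain it if and only if $1/d+1/s\ge 1/2$. When this condition fails and $d\le6$, their best rate is obtained by replacing $d$ with $2d(d-1)(s-1)/(ds+2)$.

## 1. INTRODUCTION

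This paper asks how powerful a test of linearity can be if it uses only the signs of the residuals. We prove a lower bound for such tests and show that its exponent is sharp for up to six covariates. We also give a test that escapes the bound by using magnitudes.

The model is

$$Y_i=m(X_i)+\varepsilon_i,\qquad \operatorname{median}(\varepsilon_i\mid X_i)=0,\qquad i=1,\dots,n, \tag{1.1}$$

where $X_i$ is uniform on $[0,1]^d$ and $m$ has Hölder smoothness $s>1$. The conditional density of $\varepsilon_i$ is bounded, and its dependence on $X_i$ is unrestricted. Write $\tilde x=(1,x')'$. The null hypothesis, $H_0$, is that $m(x)=\tilde x'\beta$ for some $\beta$. For a distribution $P$ of $(X,Y)$, define

$$S_i(b)=\operatorname{sgn}(Y_i-\tilde X_i'b),\qquad \Delta_b(x)=\mathbf E[S_i(b)\mid X_i=x],\qquad \rho(P)=\inf_b\|\Delta_b\|_1. \tag{1.2}$$

Thus $\rho/2$ is the smallest mean absolute error with which a linear function can have conditional coverage one half. Braun et al. (2025) recommend this measure of coverage error. Section 3.2 explains why we use the $L_1$ norm.

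Horowitz and Spokoiny (2002), hereinafter HS, proposed an adaptive test of $H_0$ that allows heteroskedasticity of unknown form. They also measured distance through the means of the signs. Their statistic is computed from the covariates and the signs of the least absolute deviations (LAD) residuals. So are those of Zheng (1998), Bierens and Ginther (2001), He and Zhu (2003), and Maistre et al. (2017). Chernozhukov et al. (2009) and Coudin and Dufour (2009) instead invert tests based on the signs $S_i(b)$. We call procedures of either kind *sign tests*.

If the mean of a binary response is itself $s$-smooth, the optimal rate of testing is Ingster's (1993) rate $n^{-2s/(4s+d)}$. See Mukherjee and Sen (2018) and Lee et al. (2022). HS obtain this rate up to an iterated logarithm. Rohde (2008) obtains optimal sup-norm rates from signed ranks with one covariate and symmetric errors. In a location model with unequal variances, magnitudes can improve greatly on the sample median when error is measured in the units of $Y$ (Compton and Valiant 2023). One might expect no such gain here, because $\rho$ is defined by the signs themselves.

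In (1.1), however, $\Delta_b$ need not be smooth. It is a smooth function multiplied by an unknown, bounded, non-negative weight. The weight can confine the signal to a thin layer around a surface on which $m$ crosses the linear fit. The two sides of the layer then carry opposite signs, which cancel under smoothing.

We find what this costs. The following statements ignore logarithmic factors.

* If $d\le 6$ and $1/d+1/s<1/2$, the best rate for a sign test is
$$n^{-2s/(4s+d_{\rm eff})},\qquad d_{\rm eff}=\frac{2d(d-1)(s-1)}{ds+2}>d. \tag{1.3}$$
* If $s\ge d/2$, a test that also uses magnitudes attains $n^{-2s/(4s+d)}$, and no test does better.
* If $s>d/2$, then in every dimension sign tests can attain the optimal rate if and only if $1/d+1/s\ge1/2$.

For example, if $d=6$ and $s=8$, the optimal rate is $n^{-8/19}$, whereas signs give only $n^{-40/101}$. To our knowledge, both the exponent in (1.3) and the threshold are new. The lower bound applies to every function of the signs, so no change of kernel, bandwidth or statistic avoids it.

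Section 2 defines the tests, and Section 3 states the theorems. Section 4 constructs the alternatives behind the lower bound. Section 5 concludes. The proofs are in Section 6.

## 2. THE TESTS

Section 2.1 defines the class to which the lower bound applies. Sections 2.2–2.4 construct the tests used for the upper bounds.

### 2.1 Sign Tests

Let $\mathbf X=(X_1,\dots,X_n)$ and $\mathbf S(b)=(S_1(b),\dots,S_n(b))$. Let $b_n$ be the LAD estimator. A *sign test of level $\alpha$* is either of the following.

(a) A *plug-in test* is a possibly randomized function of $(\mathbf X,b_n,\mathbf S(b_n))$. Its rejection probability is at most $\alpha+o(1)$ under each fixed null distribution.

(b) An *inversion test* rejects when tests $T_b(\mathbf X,\mathbf S(b))$ reject for every $b$ in a set containing the origin. Each $T_b$ rejects with probability at most $\alpha+o(1)$ when the signs are fair coin tosses independent of $\mathbf X$.

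The HS test is of type (a) when its critical value is simulated from a fixed error distribution.

### 2.2 A Quadratic Statistic and a Scan Statistic

We first treat a given $b$, using a block of $N$ observations. Subtract $\tilde X_i'b$ from the responses, and write $S_i=\operatorname{sgn}Y_i$.

Partition $[0,1]^d$ into dyadic cubes $Q$ of side $h$. For each $Q$, let $\mathcal G_Q$ consist of at most $M$ functions that take values in $[-1,1]$ and vanish off $Q$. Define

$$U_h=\frac{h^{-d}}{N(N-1)}\sum_Q\sum_{g\in\mathcal G_Q}\sum_{i\ne j}S_iS_j\,g(X_i)g(X_j).$$

The *quadratic test* rejects if

$$U_h>Mh^{-d/2}N^{-1}\log N\quad\text{for some dyadic }h\in[1/N,1]. \tag{2.1}$$

Fix an integer $\bar s\ge2$. Let $\Pi$ be the set of polynomials of degree at most $\bar s$ whose coefficients lie in $N^{-1}\mathbb Z\cap[-N,N]$. Let $D$ be the number of coefficients.

Take $\pi\in\Pi$, powers of two $t,\eta,h\in[1/N,N]$ with $\eta\le h\le1$, and a dyadic cube $Q$ of side $h$. Let $\mathcal E$ be the union of the dyadic subcubes of $Q$ of side $\eta$ on which

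$$\inf|\pi|\le t/8\quad\text{and}\quad\sup|\pi|\ge7t/8.$$

We call $\operatorname{sgn}(\pi)1(|\pi|\ge t/2)1_{\mathcal E}$ a *tile* on $Q$. The number of tiles, $N_0$, is polynomial in $N$. The *scan test* rejects if, for some $k\ge1$ and some sum $g$ of $k$ tiles on disjoint cubes,

$$\sum_iS_ig(X_i)>\big[2N\|g\|_1k\log(NN_0)\big]^{1/2}+k\log(NN_0). \tag{2.2}$$

The *sign block test* rejects if (2.2) holds, or if (2.1) holds with $\mathcal G_Q=\{1_Q\}$ and $M=1$.

### 2.3 Weights Learned from the Magnitudes

The second block test chooses $\mathcal G_Q$ from an independent pilot sample of size $N$. It uses the cutting lemma (Chazelle and Friedman 1990; Matoušek 2002, Theorem 6.5.3), which is as follows. Given finitely many hyperplanes in $\mathbb R^D$ and $r\ge1$, the space can be covered by at most $C_Dr^D$ full-dimensional cells. Each cell is an intersection of at most $D+1$ closed halfspaces, and its interior meets at most a fraction $1/r$ of the hyperplanes.

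Fix $Q$. For $\pi\in\Pi$, let $\mathcal R(\pi)$ index the pilot observations with $X_i\in Q$ and $Y_i$ strictly between $0$ and $\pi(X_i)$. For each $\nu\in\{1,2,4,\dots\}$ with $\nu\le2N$, let $V=\{\pi\in\Pi:|\mathcal R(\pi)|\le\nu\}$. Unless $V=\{0\}$, carry out three steps.

1. Choose $\pi_1,\pi_2,\ldots\in V$ to be a basis of the span of $V$ with the largest absolute determinant. Let $\bar\pi(x)=\pi_j(x)$, where $j$ is the first index maximizing $|\pi_j(x)|$.

2. Put $\operatorname{sgn}\bar\pi$ and the functions $\pi_j/|\bar\pi|$ in $\mathcal G_Q$, with $0/0=0$.

3. Apply the cutting lemma with $r=16D$ to the hyperplanes $\{\pi:\pi(X_i)=0\}$, $i\in\bigcup_j\mathcal R(\pi_j)$. For each cell $\Sigma$, put in $\mathcal G_Q$ the function
$$g_\Sigma(x)=1\{\pi(x)\ge0\text{ for all }\pi\in\Sigma\cap\Pi\}-1\{\pi(x)\le0\text{ for all }\pi\in\Sigma\cap\Pi\}.$$

All of these functions are set to zero off $Q$. There are at most $M=C\log N$ of them, where $C$ depends only on $D$. The *magnitude block test* is (2.1) with these families.

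Step 1 produces a barycentric spanner (Awerbuch and Kleinberg 2008). Step 3 is a form of the halfspace containers of Braverman et al. (2019).

### 2.4 Removing the Unknown Coefficients

Form $\lceil\log^2n\rceil$ disjoint blocks, each with $N\asymp n/\log^2n$ main and $N$ pilot observations. Let $\mathcal B=n^{-2}\mathbb Z^{d+1}\cap[-L,L]^{d+1}$, where $L$ is given in Section 3.1. Reject $H_0$ if, for every $b\in\mathcal B$, a majority of the block tests reject.

Call the resulting tests $T^{\rm sign}$ and $T^{\rm mag}$. The first is an inversion test. Neither depends on $s$.

## 3. THE MAIN RESULTS

Section 3.1 lists the assumptions, and Section 3.2 discusses the distance. Sections 3.3 and 3.4 give the lower and upper bounds.

### 3.1 Assumptions

Let $\|m\|_s$ denote the Hölder norm. It is the smallest number that bounds all derivatives of order up to $\lceil s\rceil-1$ and also bounds the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the derivatives of that order. The symbols $\|\cdot\|_1$ and $\|\cdot\|_q$ denote Lebesgue norms.

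**Assumption 1** (Observations): *The pairs $(X_i,Y_i)$ are independent with common distribution $P$, and $X_i$ is uniform on $[0,1]^d$.*

**Assumption 2** (Errors): *The conditional distribution function $F(y\mid x)$ has a density $f(y\mid x)\le1$, and $F(m(x)\mid x)=1/2$.*

**Assumption 3** (Smoothness): *$\|m\|_s\le L$, where $1<s\le\bar s$. The constants $L$ and $\bar s$ are known.*

The null distributions satisfy Assumptions 1–2 with $m(x)=\tilde x'\beta$ and $\beta\in[-L,L]^{d+1}$. Let $\mathcal A_s(\epsilon)$ be the set of distributions that satisfy Assumptions 1–3 and have $\rho(P)\ge\epsilon$. Define

$$r_n(\theta)=n^{-2s/[4s+d(1+\theta)]},\qquad \theta_k=\frac{[(k-2)s-2d]_+}{ks+2}.$$

Put $d_*=\min(d,6)$ and $\theta_*=\theta_{d_*}$. Note that $\theta_d>0$ if and only if $1/d+1/s<1/2$. In that case $d(1+\theta_d)=d_{\rm eff}$.

### 3.2 The Choice of Distance

Let $\rho_q(P)=\inf_b\|\Delta_b\|_q$.

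**Proposition 1:** *Let $1\le q<\infty$ and $\epsilon_n=o(n^{-1/(2q)})$. Suppose a test has level $\alpha+o(1)$ uniformly over the null distributions. Then its minimum power over distributions that satisfy Assumptions 1–3 and $\rho_q\ge\epsilon_n$ is at most $\alpha+o(1)$.*

Hence $q=1$ is the only exponent for which Ingster's rate can hold at every large $s$. HS state their Theorem 3 for the root mean square of the sign means. By Proposition 1, a rate faster than $n^{-1/4}$ in that distance requires a further restriction on the heteroskedasticity. Their proof uses such a restriction implicitly in inequality (7.10) of the working-paper version, which treats the sign means as values of a single smooth function.

### 3.3 A Lower Bound for Sign Tests

The following theorem is the main result.

**Theorem 1:** *Let $\theta_*>0$. There is a $c>0$ such that every sign test of level $\alpha$ satisfies*

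$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal A_s(c\,r_n(\theta_*)/\log n)}P(H_0\text{ is rejected})\le\alpha.$$

### 3.4 Attainable Rates

**Theorem 2:** *The rejection probability of $T^{\rm sign}$ tends to 0 uniformly over the null distributions. For every $d\ge1$ and $s\in(1,\bar s]$, it tends to 1 uniformly over $\mathcal A_s(r_n(\theta_d)\log^4n)$.*

**Theorem 3:** *(i) The rejection probability of $T^{\rm mag}$ tends to 0 uniformly over the null distributions. If $s\in(1,\bar s]$ and $s\ge d/2$, it tends to 1 uniformly over $\mathcal A_s(r_n(0)\log^4n)$.*

*(ii) If $s>1$ and $\epsilon_n=o(r_n(0))$, every test of asymptotic level $\alpha$ has minimum power at most $\alpha+o(1)$ over $\mathcal A_s(\epsilon_n)$.*

Part (ii) is Ingster's bound transferred to the present model.

**Corollary:** *Under Assumptions 1–3, the following hold up to logarithmic factors.*

*(i) If $d\le6$, the best rate for a sign test is $r_n(\theta_d)$.*

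*(ii) If $s>d/2$, sign tests can attain the optimal rate $r_n(0)$ if and only if $1/d+1/s\ge1/2$.*

Part (i) holds because $\theta_*=\theta_d$ for $d\le6$. For part (ii), note also that $d\ge7$ and $s>d/2$ imply both $1/d+1/s<1/2$ and $\theta_*>0$.

## 4. AN EXAMPLE

This section constructs the alternatives used in Theorem 1. From here on, $c$ and $C$ denote positive constants that may depend on $d,s,\bar s,L,q$ and may change from line to line.

### 4.1 A Family of Distributions

Let $\varphi$ be an even, infinitely differentiable density supported on $[-3,3]$, with $\varphi\le1/4$ everywhere and $\varphi=1/4$ on $[-1,1]$. Take functions $0\le w\le1/2$ and $|m|\le1$ of $x$. Let $P_{w,m}$ have conditional density

$$f(y\mid x)=w\varphi(y)+\frac{1-w+wm/2}{2}\,\varphi(y-6)+\frac{1-w-wm/2}{2}\,\varphi(y+6). \tag{4.1}$$

For $|y|\le1$ we have $1-2F(y\mid x)=w(m-y)/2$. Therefore $m$ is a conditional median, and

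$$\Delta_b(x)=w(x)[m(x)-\tilde x'b]/2\qquad\text{if }|b|_1\le1. \tag{4.2}$$

Let $\Omega_0=\{x:x_1<1/2\}$, and let $\Omega_1$ be the other half of the cube. We always take $w=1/2$ and $m=0$ on $\Omega_1$. There $|\Delta_b(x)|\ge\min(|\tilde x'b|,1)/4$, so $\|\Delta_b\|_q\ge c\min(|b|,1)$. Also, $|\Delta_b-\Delta_0|\le C\min(|b|,1)$ everywhere. The triangle inequality gives

$$\rho_q(P_{w,m})\ge c\|\Delta_0\|_q. \tag{4.3}$$

The densities (4.1) have uniformly bounded derivatives in $y$, and $\mathbf E[f(m(X)\mid X)\tilde X\tilde X']$ is uniformly positive definite. These are the counterparts of Assumptions 1 and 4(iii) of HS.

### 4.2 Thin Layers around Random Surfaces

Let $\theta_*>0$, $p=d-1$ and $r=r_n(\theta_*)$. Choose powers of two $h$ and $\ell$ such that

$$\delta:=h^s\asymp r^{d/(d_*s+2)},\qquad \ell\asymp(r/\delta^2)^{1/s}. \tag{4.4}$$

Both tend to zero polynomially in $n$, because $d_*s>2d$.

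Let $\chi:\mathbb R^p\to[0,1]$ be smooth, equal to 1 on $[0,1]^p$, and supported in $(-1,2)^p$. For a dyadic cube $I\subset[0,1]^p$ with side $h_I$ and lower corner $u_I$, write $u^I=(u-u_I)/h_I$. Define

$$\gamma(u)=\sum_{I:\,h_I\ge h}h_I^s\,\chi(u^I)\,(A_I+B_I'u^I). \tag{4.5}$$

Here the $A_I$ and the components of the $B_I$ are independent and uniform on $[-1,1]$. The terms of each scale have bounded overlap, and there are $O(\log n)$ scales. Hence $|\gamma|\le C_0$ for a constant $C_0$, and $\|\gamma\|_s\le C\log n$.

Divide $\Omega_0$ into $\ell^{-d}/2$ cubic cells of side $\ell$. Rescale each cell to $[-C_0-3,C_0+3]^d$, with coordinates $(u,z)\in\mathbb R^p\times\mathbb R$. Let $\bar\chi$ be smooth, supported in the interior of this cube, and equal to 1 on $[0,1]^p\times[-C_0-1,C_0+1]$. Independently in each cell, draw a surface $\gamma$ and a fair sign $\sigma$. Set

$$m=\sigma a_n\bar\chi(u,z)[z-\gamma(u)],\qquad w=\tfrac12\,1\{u\in[0,1]^p,\ |z-\gamma(u)|\le\delta\}, \tag{4.6}$$

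where $a_n=c\,\ell^s/\log n$. If $c$ is small, then $\|m\|_s\le\min(L,1)$. With $\psi(v)=v\,1(|v|\le1)$,

$$\Delta_0=\frac{\sigma a_n\delta}{4}\,\psi\!\left(\frac{z-\gamma(u)}{\delta}\right)1\{u\in[0,1]^p\}. \tag{4.7}$$

By (4.3), every draw satisfies $\rho\ge ca_n\delta^2\ge cr/\log n$. We compare these alternatives with the fixed null distribution $P_0$ that has $w=m=0$ on $\Omega_0$.

It is not essential that $w$ vanishes outside the layers. Replacing $w$ by $\max(w,n^{-2})$ in (4.6) makes the median unique and changes the distribution of the sample by $O(1/n)$ in total variation.

## 5. CONCLUSIONS

Under heteroskedasticity of unknown form, the signs of the residuals can lose a power of $n$ in the rate of testing, even when distance is defined through the signs. When $s>\max(1,d/2)$, this happens exactly when $1/d+1/s<1/2$, so it requires at least three covariates. Magnitudes restore the optimal rate by showing where the signal can lie.

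For $d\ge7$, Theorems 1 and 2 do not in general determine the exponent for sign tests, and we leave it open. We have not optimized the logarithmic factors. The tests of Section 2 are designed to establish rates and are not proposed for routine use.

## 6. MATHEMATICAL APPENDIX

### 6.1 The Overlap of Two Layers

This subsection uses the notation of Section 4.2. Let $p_*=d_*-1=\min(p,5)$ and $K(v)=\int\psi(z)\psi(z+v)\,dz$. Then $|K|\le1$. Because $\psi$ is odd, compactly supported and of bounded variation,

$$|\hat K(\xi)|^2=|\hat\psi(\xi)|^4\le C\min(\xi^4,\xi^{-4}).$$

**Lemma 1:** *Let $\mathcal U\subset\mathbb R^p$ be a unit cube, $g$ a measurable real function, and $\lambda_0,\lambda_1\ge1$. Let $(A,B)$ be uniform on $[-1,1]^{1+p}$, and put $W=\int_{\mathcal U}K(\lambda_0A+\lambda_1B'u+g(u))\,du$. Then*

$$\mathbf EW^2\le C\lambda_0^{-1}\lambda_1^{-p_*}\log(2\lambda_1),$$

*where $C$ does not depend on $g$ or $\mathcal U$.*

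**Proof:** Put $\Phi(\xi,B)=\int_{\mathcal U}\exp\{i\xi[\lambda_1B'u+g(u)]\}\,du$. Extend the integral over $\lambda_0A$ to the whole line and apply Plancherel's theorem. This gives

$$\mathbf E(W^2\mid B)\le C\lambda_0^{-1}\int|\hat K(\xi)|^2|\Phi(\xi,B)|^2\,d\xi.$$

Now $\Phi$ is the Fourier transform of $e^{i\xi g}1_{\mathcal U}$ evaluated at $\xi\lambda_1B$, and $|\Phi|\le1$. A second use of Plancherel's theorem gives $\mathbf E|\Phi|^2\le C\min\{1,(\lambda_1|\xi|)^{-p}\}$. The expected integral is therefore at most

$$C\Big(\lambda_1^{-5}+\lambda_1^{-p}\int_{1/\lambda_1}^1\xi^{4-p}\,d\xi+\lambda_1^{-p}\Big)\le C\lambda_1^{-p_*}\log(2\lambda_1).\qquad\text{Q.E.D.}$$

Let $\gamma^\dagger$ be an independent copy of $\gamma$, and define

$$Z=\int_{[0,1]^p}K\big([\gamma(u)-\gamma^\dagger(u)]/\delta\big)\,du.$$

The next proof adapts the local nondeterminism argument that is used to bound moments of local times (Berman 1973).

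**Lemma 2:** *$\mathbf EZ^2\le C\delta^{d_*}\log n$. Moreover, $\mathbf E\exp[|Z|/(C_1h^p)]\le2$ for some constant $C_1$.*

**Proof:** Condition on everything except the coefficients in $\gamma$ of the cube $I=[0,1]^p$. Lemma 1 with $\lambda_0=\lambda_1=1/\delta$ gives the first claim.

Next, $\theta_*>0$ implies $s>2d/(d_*-2)\ge3$ and $d_*s>2d+2s$. Since $p_*\le5$,

$$s+p_*(s-1)=d_*s-p_*>2d+1. \tag{6.1}$$

Write $Z=\sum_IZ_I$, where $I$ runs over the dyadic cubes of side $h$ and $Z_I$ is the integral over $I$. Fix $I_1,\dots,I_k$. Let $\kappa=h^{-1}\min_{j<k}|u_{I_k}-u_{I_j}|_\infty$, with $\kappa=1/h$ if $k=1$. We claim that

$$\mathbf E\prod_{j\le k}|Z_{I_j}|\le Ch^p(1+\kappa)^{-d}\ \mathbf E\prod_{j<k}|Z_{I_j}|. \tag{6.2}$$

If $\kappa<3$, this follows from $|Z_I|\le h^p$. Otherwise, let $\lambda$ be the largest power of two not exceeding $\kappa/3$, and let $J$ be the dyadic cube of side $\lambda h$ that contains $I_k$. The term of (4.5) indexed by $J$ is supported within distance $2\lambda h\le(\kappa-1)h$ of $u_{I_k}$. It therefore vanishes on $I_1,\dots,I_{k-1}$.

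Condition on everything except $(A_J,B_J)$. This fixes $Z_{I_1},\dots,Z_{I_{k-1}}$. On $I_k$, the term indexed by $J$, divided by $\delta$, equals $\lambda^sA_J+\lambda^{s-1}B_J'v$, where $v=(u-u_J)/h$ ranges over a unit cube. By Lemma 1 and (6.1), the conditional second moment of $h^{-p}Z_{I_k}$ is at most $C\lambda^{-2d}$. This proves (6.2).

Because $d>p$, the sum of $(1+\kappa)^{-d}$ over $I_k$ is at most $Ck$. Summing (6.2) successively over $I_k,\dots,I_1$ gives $\mathbf E|Z|^k\le k!\,(Ch^p)^k$. The second claim follows by expanding the exponential. Q.E.D.

### 6.2 Proof of Theorem 1

Let $\omega$ collect the random signs and surfaces, and let $P_\omega$ be the corresponding alternative. Write $S_i=S_i(0)$ and define

$$\mathcal L_\omega(b)=\prod_{i:\,X_i\in\Omega_0}\big\{1+S_iw(X_i)[m(X_i)-\tilde X_i'b]/2\big\},\qquad\mathcal L(b)=\mathbf E_\omega\mathcal L_\omega(b).$$

Then $\mathcal L(0)$ is the likelihood ratio of $(\mathbf X,\mathbf S(0))$ under the mixture relative to $P_0$.

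*Step 1: Inversion tests.* Let $\Delta_0^\dagger$ come from an independent draw. By (4.7), one cell contributes $\sigma\sigma^\dagger\Lambda Z$ to $n\int\Delta_0\Delta_0^\dagger$, where $\Lambda$ is non-random and

$$\Lambda\asymp n\ell^da_n^2\delta^3\asymp nr^2\ell^d\delta^{-1}/\log^2n.$$

Consequently,

$$\mathbf E_0\mathcal L(0)^2=\mathbf E\Big(1+\int\Delta_0\Delta_0^\dagger\Big)^n\le[\mathbf E\cosh(\Lambda Z)]^{\ell^{-d}/2}.$$

We have $nr^2=r^{-(1+\theta_*)d/(2s)}$. Substituting (4.4) and the definition of $\theta_*$ gives

$$\Lambda h^p\log^2n\asymp nr^2\,r^{d/s}\,\delta^{-(s+d+1)/s}\asymp1, \tag{6.3}$$

$$\ell^{-d}\Lambda^2\delta^{d_*}\log^4n\asymp(nr^2)^2\,r^{d/s}\,\delta^{[(d_*-2)s-2d]/s}\asymp1. \tag{6.4}$$

Let $T=1/(C_1\Lambda h^p)$, so that $T\asymp\log^2n$ by (6.3). For $T\ge1$ and every real $v$, we have $\cosh v-1\le v^2+e^{1-T}e^{T|v|}$. Lemma 2 and (6.4) now yield

$$\log\mathbf E_0\mathcal L(0)^2\le\ell^{-d}\big(C\Lambda^2\delta^{d_*}\log n+2e^{1-T}\big)\to0.$$

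Thus $\mathbf E_0|\mathcal L(0)-1|\to0$. An inversion test rejects only if $T_0$ does, so its average power over $\omega$ is at most $\alpha+o(1)$.

*Step 2: Uniformity in $b$.* Fix $R<\infty$. The ratio $\mathcal L_\omega(b)/\mathcal L_\omega(0)$ is the product over $i$ of

$$1-1(X_i\in\Omega_0)\frac{S_iw(X_i)\tilde X_i'b}{2[1+S_i\Delta_0(X_i)]}.$$

Under $P_\omega$ these factors are independent with mean 1, even for complex $b$. The layers have total volume at most $C\delta$, so each factor has mean squared modulus at most $1+C\delta|b|^2$. Therefore

$$\mathbf E_{P_\omega}\big|\mathcal L_\omega(b)/\mathcal L_\omega(0)-1\big|^2\le\exp(Cn\delta|b|^2)-1.$$

The ratio minus 1 is a polynomial in $b$. By Cauchy's formula, its largest modulus on $|b|_\infty\le Rn^{-1/2}$ is at most $2^{d+1}$ times its average modulus on the torus $|b_j|=2Rn^{-1/2}$. Since $\delta\to0$, changing measure and averaging over $\omega$ gives

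$$\mathbf E_0\sup_{|b|_\infty\le Rn^{-1/2}}|\mathcal L(b)-\mathcal L(0)|\to0. \tag{6.5}$$

*Step 3: Plug-in tests.* Let $H$ be a set of $d+1$ indices, let $\tilde X_H$ have rows $\tilde X_i'$ for $i\in H$, and put $b=\tilde X_H^{-1}Y_H$. Almost surely, $b$ is the unique LAD solution if and only if

$$\Big|(\tilde X_H')^{-1}\sum_{i\notin H}S_i(b)\tilde X_i\Big|_\infty<1 \tag{6.6}$$

(Koenker and Bassett 1978, Theorem 3.3). Some $H$ satisfies the corresponding weak inequality, and equality has probability zero under the continuous design. So exactly one $H$ satisfies (6.6), almost surely.

Change variables from $Y_H$ to $b$. The joint density of $\mathbf X$, $H$, $b_n$ and the remaining residual signs $(e_i)_{i\notin H}$ is

$$1\{(6.6)\text{ holds for the signs }e_i\}\ |\det\tilde X_H|\prod_{i\in H}f(\tilde X_i'b\mid X_i)\prod_{i\notin H}\frac{1+e_i\Delta_b(X_i)}{2}.$$

Under $P_0$, we have $|Y_i|\ge3$ whenever $X_i\in\Omega_0$. Hence, if $|b_n|_1\le1$, every such observation lies outside $H$ and has $S_i(b_n)=S_i(0)$. On $\Omega_1$, the conditional distributions under $P_\omega$ and $P_0$ agree. By (4.2), the ratio of the mixture density to the null density on this event is exactly $\mathcal L(b_n)$.

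Total variation distance is the null expectation of the positive part of one minus the density ratio. For large $n$, the distance between the two distributions of $(\mathbf X,b_n,\mathbf S(b_n))$ is therefore at most

$$P_0\big(|b_n|_\infty>Rn^{-1/2}\big)+\mathbf E_0\sup_{|b|_\infty\le Rn^{-1/2}}|\mathcal L(b)-1|.$$

The second term tends to zero by Step 1 and (6.5). Under the fixed distribution $P_0$, the data are bounded, $f(y\mid x)$ is bounded and uniformly Lipschitz in $y$, and $\mathbf E[f(0\mid X)\tilde X\tilde X']$ is positive definite. These conditions imply $b_n=O_p(n^{-1/2})$ (Angrist et al. 2006, Theorem 3). Let $n\to\infty$ and then $R\to\infty$. The average power of a plug-in test is at most $\alpha+o(1)$. Q.E.D.

### 6.3 Reduction to One Block

For Theorems 2 and 3(i), it suffices to prove two facts about a block test for large $N$.

(a) It rejects with probability at most $1/4$ when the main signs are fair coin tosses independent of the design and the pilot sample.

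(b) It rejects with probability at least $3/4$ when $\|\Delta_b\|_1\ge r_N(\theta)\log^3N$, where $\theta=\theta_d$ for the sign test and $\theta=0$ for the magnitude test.

Indeed, by Hoeffding's inequality the majority vote then errs with probability at most $\exp(-c\log^2n)$. Under an alternative, (b) applies at every $b\in\mathcal B$, because $r_N(\theta)\log^3N=o(r_n(\theta)\log^4n)$. A union bound over the polynomially many $b$ gives consistency. Under $H_0$, some $b\in\mathcal B$ has $|\Delta_b|\le Cn^{-2}$. The main signs at this $b$ can be coupled to fair coin tosses with failure probability $O(1/n)$, so (a) controls the level.

From now on, subtract $\tilde x'b$ from the response and the median, and write $\Delta=\Delta_b$. Then $\|m\|_s\le C$ and $\Delta(x)=2[F(m(x)\mid x)-F(0\mid x)]$. Hence

$$\Delta m\ge0,\qquad|\Delta|\le2|m|. \tag{6.7}$$

Rounding a Taylor polynomial gives, for each cube $Q$ of side $h$, a $\pi_Q\in\Pi$ with

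$$\sup_Q|m-\pi_Q|\le C(h^s+N^{-1}). \tag{6.8}$$

**Lemma 3:** *Fix the families $\mathcal G_Q$, and let $\mu_h=h^{-d}\sum_Q\sum_{g\in\mathcal G_Q}(\int g\Delta)^2$. If $\Delta=0$, then (2.1) has probability $O(1/\log N)$. If $\mu_h\ge2Mh^{-d/2}N^{-1}\log N$ for some dyadic $h\in[1/N,1]$, then (2.1) has probability $1-O(1/\log N)$.*

**Proof:** The kernel $h^{-d}\sum_Q\sum_gg(x)g(x')$ defines an operator with $h^{-d}$ positive semidefinite diagonal blocks, each of trace at most $M$. Its norm is at most $M$, and its squared Hilbert–Schmidt norm is at most $M^2h^{-d}$. We have $\mathbf EU_h=\mu_h$, and the variance formula for U-statistics gives

$$\operatorname{Var}U_h\le\frac{4M\mu_h}{N}+\frac{2M^2h^{-d}}{N(N-1)}.$$

Apply Chebyshev's inequality. For the first claim, sum over the $O(\log N)$ values of $h$. Q.E.D.

If $\Delta=0$, Bernstein's inequality bounds the probability that the scan rejects by $\sum_{k\ge1}N_0^k(NN_0)^{-k}=O(1/N)$. Together with Lemma 3, this proves (a) for both block tests.

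### 6.4 Proof of Theorem 2

The next lemma says that a smooth function cannot cross zero steeply in many places. It is in the spirit of the quantitative transversality bounds of Yomdin and Comte (2004). The use of local polynomial pieces to search for a thin set follows Arias-Castro et al. (2006).

Call a dyadic cube $Q$ of side $\eta$ *$G$-steep* if $\inf_Q|m|\le\eta G$ and $\sup_Q|\nabla m|_1\ge G$.

**Lemma 4:** *The $G$-steep cubes of side $\eta$ have total volume at most $C\eta G^{-1/(s-1)}$.*

**Proof:** We may assume $G\ge C_2\eta^{s-1}$ for a large constant $C_2$, since otherwise the bound is trivial. Let $\Gamma\in\{G,2G,4G,\dots\}$, and consider the steep cubes with $\Gamma\le\sup_Q|\nabla m|_1<2\Gamma$. Only values $\Gamma\le C$ occur.

On such a cube $|m|\le3\eta\Gamma$, and $\sup_Q|\partial_jm|\ge\Gamma/d$ for some $j$. For large $C_2$, this derivative is within $\Gamma/(8d)$ of its Taylor polynomial on $Q$. By Markov's inequality for derivatives, a polynomial of bounded degree has at least half its maximal modulus on a fixed fraction of a cube. So a fixed fraction of $Q$ lies in

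$$\mathcal V_j=\{x:|m(x)|\le3\eta\Gamma,\ |\partial_jm(x)|\ge\Gamma/(4d)\}.$$

Cut a line parallel to axis $j$ into at most $C\Gamma^{-1/(s-1)}$ intervals, on each of which $\partial_jm$ is within $\Gamma/(16d)$ of a polynomial of bounded degree. In each interval, consider the set where the polynomial has modulus at least $\Gamma/(8d)$. It contains the points of $\mathcal V_j$ and has a bounded number of components. On each component, $m$ is monotone with slope at least $\Gamma/(16d)$ in absolute value. Each component therefore meets $\mathcal V_j$ in a set of length at most $C\eta$.

Fubini's theorem gives $|\mathcal V_j|\le C\eta\Gamma^{-1/(s-1)}$. Sum over $j$ and $\Gamma$. Q.E.D.

**Proof of Theorem 2:** We verify (b). Write $\theta=\theta_d$ and $\epsilon=r_N(\theta)\log^3N$, and suppose $\|\Delta\|_1\ge\epsilon$. By (6.7), the set $\{|m|<\epsilon/4\}$ contributes at most $\epsilon/2$ to $\|\Delta\|_1$. Hence there is a power of two $t\in[\epsilon/8,C]$ such that $\{t\le|m|<2t\}$ contributes at least $c\epsilon/\log N$. Choose a dyadic $h\asymp t^{1/s}$, $h\le1$, for which the error in (6.8) is at most $t/8$.

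For $x$ in this level set, let $\eta(x)$ be the side of the smallest closed dyadic cube that contains both $x$ and a zero of $m$. Put $\eta(x)=\infty$ if there is none. We ignore the null set of dyadic boundaries. Since $m$ is Lipschitz, $\eta(x)\ge ct\gg1/N$.

Split the level set into the part with $\eta(x)>h$ and the $O(\log N)$ parts with $\eta(x)=\eta\le h$. One part, $\mathcal X$, satisfies

$$\int_{\mathcal X}|\Delta|\ge\epsilon_1:=c\,r_N(\theta)\log N.$$

By the definition of $r_N(\theta)$,

$$N\epsilon_1^2\ge c\,\epsilon_1^{-(1+\theta)d/(2s)}\log^2N. \tag{6.9}$$

*Case 1: $\eta(x)>h$ on $\mathcal X$.* The function $\Delta$ does not change sign on any $h$-cube that meets $\mathcal X$. The Cauchy–Schwarz inequality gives $\mu_h\ge\epsilon_1^2$. Also, $h^{-d/2}\le C\epsilon_1^{-d/(2s)}$. By (6.9) and Lemma 3, the quadratic test rejects with probability tending to 1.

*Case 2: $\eta(x)=\eta\le h$ on $\mathcal X$.* Define $G=t/(2\eta)$, $\ell=G^{1/(s-1)}$ and $\delta=\eta/\ell$. Then $t=2\ell^s\delta$ and $h\asymp\ell\delta^{1/s}$. Since $\eta\le h$, we have $\delta\le C$.

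Let $k$ be the number of $h$-cubes that meet $\mathcal X$. On each, form the tile with parameters $(\pi_Q,t,\eta)$. Let $g$ be the sum of these tiles, and let $\mathcal E$ now denote the union of all their selected $\eta$-cubes.

An $\eta$-cube that meets $\mathcal X$ contains a zero of $m$ and a point with $|m|\ge t$, so it is selected. Wherever $g\ne0$, its sign is that of $m$. Therefore $g\Delta\ge0$ everywhere and $g\Delta=|\Delta|$ on $\mathcal X$, which gives $\int g\Delta\ge\epsilon_1$.

Every selected cube has $\inf|m|\le t/4$ and $\sup|m|\ge3t/4$. It is therefore $G$-steep, and so is the $h$-cube containing it. Lemma 4, applied at both scales, gives

$$|\mathcal E|\le C\delta,\qquad k\le Ch^{1-d}/\ell\le C\ell^{-d}\delta^{-(d-1)/s}.$$

Moreover, (6.7) implies

$$\epsilon_1\le4t|\mathcal E|\le C\ell^s\delta^2. \tag{6.10}$$

Consider first the quadratic test. The cubes of side $\eta/2$ that meet $\mathcal X$ lie in $\mathcal E$ and contain no zero of $m$. Hence $\mu_{\eta/2}\ge\epsilon_1^2/|\mathcal E|$. By Lemma 3, the test is consistent if $N\epsilon_1^2/(N_1\log N)\to\infty$, where

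$$N_1=\delta(\ell\delta)^{-d/2}\le C\epsilon_1^{-d/(2s)}\,\delta^{-[(d-2)s-2d]/(2s)}.$$

Consider next the scan. The sum $\sum_iS_ig(X_i)$ has mean at least $N\epsilon_1$ and variance at most $CN\delta$. Since $\epsilon_1\le C\delta$, both its standard deviation and the threshold in (2.2) are $o(N\epsilon_1)$ if $N\epsilon_1^2/(N_2\log N)\to\infty$, where

$$N_2=\delta k\le C\epsilon_1^{-d/s}\,\delta^{(s+d+1)/s}.$$

The bounds on $N_1$ and $N_2$ use (6.10) to eliminate $\ell$.

If $\theta=0$, then $N_1\le C\epsilon_1^{-d/(2s)}$. If $\theta>0$, use $N_1$ when $\delta\ge\epsilon_1^{d/(ds+2)}$ and $N_2$ otherwise. In every case,

$$\min(N_1,N_2)\le C\epsilon_1^{-(1+\theta)d/(2s)}.$$

By (6.9), one of the two tests rejects with probability tending to 1. All bounds are uniform over the alternatives. Q.E.D.

### 6.5 Proofs of Theorem 3 and Proposition 1

**Lemma 5:** *For every pilot sample, cube $Q$ and $\pi\in\Pi$ with $\mathcal R(\pi)\neq\emptyset$, the family of Section 2.3 satisfies*

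$$\max_{g\in\mathcal G_Q}\Big|\sum_{i\in\mathcal R(\pi)}g(X_i)\operatorname{sgn}Y_i\Big|\ge c\,|\mathcal R(\pi)|.$$

*Moreover, $\mathcal G_Q$ is contained in a non-random family of at most $N^C$ functions.*

**Proof:** Write $\mathcal R=\mathcal R(\pi)$, and take $\nu$ with $\nu/2<|\mathcal R|\le\nu$. Then $\pi\in V$. By Cramer's rule and the maximality of the determinant, $\pi=\sum_jc_j\pi_j$ with $|c_j|\le1$. For $i\in\mathcal R$ we have $\operatorname{sgn}Y_i=\operatorname{sgn}\pi(X_i)\ne0$, and so $\bar\pi(X_i)\ne0$. Put $v_i=\pi(X_i)/\bar\pi(X_i)$. There are three cases.

First, suppose $v_i>1$ for at least one fifth of $\mathcal R$. Then

$$\sum_jc_j\sum_{i\in\mathcal R}\frac{\pi_j(X_i)}{|\bar\pi(X_i)|}\operatorname{sgn}Y_i=\sum_{i\in\mathcal R}|v_i|\ge|\mathcal R|/5.$$

One of the functions $\pi_j/|\bar\pi|$ therefore gives a sum of modulus at least $|\mathcal R|/(5D)$.

Second, suppose $0<v_i\le1$ for at least one fifth of $\mathcal R$. For these indices $Y_i$ lies between $0$ and $\bar\pi(X_i)$, so they belong to $\bigcup_j\mathcal R(\pi_j)$. This union has at most $D\nu$ elements. Let $\Sigma$ be a cell that contains $\pi$. At most $\nu/16<|\mathcal R|/8$ of the hyperplanes meet its interior. Every term $g_\Sigma(X_i)\operatorname{sgn}Y_i$, $i\in\mathcal R$, is non-negative, and it equals 1 if the corresponding hyperplane misses that interior. The sum is thus at least $(1/5-1/8)|\mathcal R|$.

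Otherwise, $v_i<0$ for at least three fifths of $\mathcal R$. Then $\operatorname{sgn}\bar\pi$ gives a sum of at most $-|\mathcal R|/5$.

Finally, each function in step 2 is determined by at most $D$ elements of $\Pi$. Each function in step 3 is determined by the intersection of $\Pi$ with at most $D+1$ halfspaces. There are at most $|\Pi|^C$ possibilities of either kind, and $|\Pi|$ is polynomial in $N$. Q.E.D.

**Proof of Theorem 3(i):** We verify (b). Take a dyadic $h\asymp N^{-2/(4s+d)}$. On each $h$-cube $Q$, define $\tilde\Delta(x)=2[F(\pi_Q(x)\mid x)-F(0\mid x)]$. By (6.8), $|\tilde\Delta-\Delta|\le C(h^s+1/N)$. For non-random $g$,

$$\mathbf E\sum_{i\in\mathcal R(\pi_Q)}g(X_i)\operatorname{sgn}Y_i=\frac N2\int_Qg\tilde\Delta,\qquad \nu_Q:=\mathbf E|\mathcal R(\pi_Q)|=\frac N2\int_Q|\tilde\Delta|.$$

Both random quantities are sums of independent terms bounded by 1, with total variance at most $\nu_Q$. Apply Bernstein's inequality and a union bound over $Q$ and the non-random family of Lemma 5. With probability $1-O(1/N)$, all deviations are at most $C[(\nu_Q\log N)^{1/2}+\log N]$. On this event, Lemma 5 gives

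$$\max_{g\in\mathcal G_Q}\Big|\int g\tilde\Delta\Big|\ge c\int_Q|\tilde\Delta|-C\frac{\log N}{N},$$

where a maximum over an empty family is zero. Replace $\tilde\Delta$ by $\Delta$, sum over $Q$, and use the Cauchy–Schwarz inequality:

$$\mu_h^{1/2}\ge\sum_Q\max_{g\in\mathcal G_Q}\Big|\int g\Delta\Big|\ge c\|\Delta\|_1-C\Big(h^s+\frac{\log N}{Nh^d}\Big).$$

Here $h^s\asymp r_N(0)$. Also, $(Nh^d)^{-1}\asymp N^{-(4s-d)/(4s+d)}\le r_N(0)$, because $s\ge d/2$. Hence $\mu_h\ge c\,r_N(0)^2\log^6N$. The threshold in (2.1) is $O(r_N(0)^2\log^2N)$. Lemma 3, applied conditionally on the pilot sample, proves (b). Q.E.D.

The remaining two proofs use the family (4.1). The likelihood ratio of $P_{w,m}$ to $P_{w,0}$ is

$$1+\frac{\Delta_0(x)}{1-w(x)}\operatorname{sgn}(y)1(|y|>3).$$

Under $P_{w,0}$, the expected product of two such ratios is

$$1+\int\Delta_0\Delta_0^\dagger/(1-w). \tag{6.11}$$

**Proof of Theorem 3(ii):** Take $w\equiv1/2$ and a dyadic $h\asymp n^{-2/(4s+d)}$. Choose $c_n\to0$ with $c_nr_n(0)/\epsilon_n\to\infty$. On each $h$-cube in $\Omega_0$, let $m$ be a rescaled copy of a fixed smooth bump, with height $c_nh^s$ and an independent fair sign. By (4.3), these distributions lie in $\mathcal A_s(\epsilon_n)$ for large $n$. By (6.11), the second moment of the mixture likelihood ratio is at most

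$$[\cosh(Cnc_n^2h^{2s+d})]^{h^{-d}}\le\exp(Cc_n^4)\to1.\qquad\text{Q.E.D.}$$

**Proof of Proposition 1:** Fix a smooth $m\not\equiv0$ supported in $\Omega_0$, with $\|m\|_s\le\min(L,1)$. Choose $\tau_n\ge1/n$ with $\tau_n=o(n^{-1/2})$ and $\tau_n^{1/q}/\epsilon_n\to\infty$. Divide $\Omega_0$ into at least $n^3$ equal cubes. Independently on each, put $w=1/2$ with probability $\tau_n$ and $w=0$ otherwise.

The variable $\|\Delta_0\|_q^q$ has mean $c\tau_n$ and variance at most $C\tau_nn^{-3}$. By (4.3), $\rho_q\ge\epsilon_n$ with probability tending to 1.

Except on an event of probability $O(1/n)$, no two design points share a cube. The density (4.1) is affine in $w$. Off this event, the mixture density of the sample therefore equals the density of a sample from $P_{\bar w,m}$, where $\bar w=\tau_n/2$ on $\Omega_0$ and $\bar w=1/2$ on $\Omega_1$. By (6.11), the chi-square divergence of the latter sample from a sample drawn from the null distribution $P_{\bar w,0}$ is at most $\exp(Cn\tau_n^2)-1\to0$. Q.E.D.
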